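\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\sm}{\bar{s}}

\begin{document}

\title{A short analysis of the Markovian queue with Poisson control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a model of N\'u\~nez-Queija, Prabhu and Resing, the speed of an exponential server is reset to the queue length at the points of a Poisson process of rate $\nu$. For unbounded speed, we derive their description of the stationary distribution from one matrix identity, which says that a service completion undoes an arrival. No boundary probability has to be determined, and no result on the transient $M/M/1$ queue is used. For fixed arrival and service rates, short proofs of two limits follow: the Poisson limit for $\nu\to\infty$, without the series expansion assumed in the original argument, and the limit for $\nu\to0$ that they conjectured. For a stable queue with bounded speed, we recover the matrix-geometric recursion and the limit for $\nu\to\infty$.
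\end{abstract}

\maketitle

\section{Introduction}

Suppose that a server should work at a speed equal to its queue length, but learns that length only at the points of a Poisson process of rate $\nu$. The speed then lags behind the queue, and the two form a Markov process in the quarter plane with jumps to the diagonal. This is the \textit{Poisson controller} model of \citet{NPR}, a paper to which we refer as NPR.

The principal subject of NPR is the model without a maximum speed. No statement there is labelled a theorem. We take the main result to be the description of the stationary distribution of that model: an explicit formula for the queue length given the speed, and the resulting linear equations for the distribution of the speed (their Propositions 2 and 3). We give a simpler proof of this result for all values of the parameters, and then treat the two limits that accompany it.

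\subsection{Contributions}
Let $U$ and $D$ be the transition matrices of an arrival and of an attempted service completion. Then $UD=I$, also in the row of the empty queue. The balance equations at a given speed therefore factorize, and each factor is inverted by a geometric series. This is the whole proof of the main result (Section~\ref{ssec:cond}).

In comparison, the proof in NPR passes to a generating function equation that contains the unknown probability of an empty queue. It locates the zeros of the kernel, determines the unknown from one of them, and divides out a common factor, with a separate argument for speed zero. Of all this we keep only the quadratic equation that defines the constants in the answer.

For $\nu\to\infty$, the argument for Proposition 4 of NPR assumes an expansion of the stationary probabilities in powers of $1/\nu$. In Section~\ref{ssec:fast} a first-moment bound replaces this assumption and gives a rate of convergence. The limit for $\nu\to0$ is Conjecture 1 of NPR; see also \citet{letter}. We prove it in Section~\ref{ssec:slow}, and are not aware of an earlier proof. Section~\ref{sec:fin} applies the method to a stable queue with bounded speed.

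No result of NPR is used. The only facts that we quote are two standard criteria for positive recurrence, which are stated where they are needed.

\subsection{Related work}
As NPR point out, the queue length given the speed is distributed as an $M/M/1$ queue at an exponential time, so their formula can also be taken from \citet[Section I.4.4]{Cohen}. From the formula they deduce a representation by two independent geometric variables (their Remark 2). We obtain this representation first and read the formula from it.

The closest alternative route is that of \citet[Corollary 3.2 and Theorem 3.4]{FLB}, who split a reflected process at an exponential time into its running minimum and an independent remainder. The independence comes from a Palm calculus argument or from the Wiener--Hopf theorem for L\'evy processes, after which the two laws remain to be identified. Here one matrix multiplication gives both the decomposition and the laws.

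The tools themselves are classical. Our identity is an elementary Wiener--Hopf factorization, of the kind used to invert Toeplitz operators \citep{BS}. Shift operators were applied to queues by \citet{Massey}, and factorizations of birth--death matrices into an upward and a downward part are studied by \citet{GI}. Measuring the distance to a Poisson law by the error in its recursion is the idea behind the method of \citet{Chen}.

\section{Poisson controller with unbounded speed}
\label{sec:inf}

Let $\lambda,\mu,\nu>0$ and $\rho=\lambda/\mu$. A state $(i,j)\in\{0,1,\dots\}^2$ records the queue length $i$ and the speed $j$. With $x^+=\max(x,0)$, the transitions are
\[
(i,j)\to
\begin{cases}
(i+1,\,j) & \text{with rate } \lambda,\\
((i-1)^+,\,j) & \text{with rate } j\mu,\\
(i,\,i) & \text{with rate } \nu.
\end{cases}
\]
For a probability distribution $\pi$ on the states, write $\gamma_i=\sum_j\pi_{i,j}$ and $\sigma_j=\sum_i\pi_{i,j}$ for the marginals, and $\pi_{\cdot,j}$ for the row vector $(\pi_{i,j})_{i\ge0}$. Let $\delta_i$ be the unit row vector at $i$, and define stochastic matrices $U$ and $D$ by
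\[
\delta_iU=\delta_{i+1},\qquad \delta_iD=\delta_{(i-1)^+}.
\]
They act with norm one on summable row vectors, and $UD=I$. The balance equations of the process are
\begin{equation}\label{eq:bal}
\pi_{\cdot,j}L_j=\nu\gamma_j\delta_j\quad(j\ge0),
\qquad\text{where } L_j=(\lambda+j\mu+\nu)I-\lambda U-j\mu D.
\end{equation}

\subsection{The queue length given the speed}
\label{ssec:cond}

Let $\alpha_j$ be the larger root of $(\alpha-\lambda)(\alpha-j\mu)=\nu\alpha$. It exceeds $\max(\lambda,j\mu)$, where the left side vanishes and the right side is positive. Put $\beta_j=j\mu/\alpha_j$ and $\bt_j=\lambda/\alpha_j$. Both lie in $[0,1)$, and the quadratic equation becomes
\begin{equation}\label{eq:root}
\alpha_j(1-\beta_j)(1-\bt_j)=\nu.
\end{equation}
These are the constants $\beta_j(\nu)$ and $\bt_j(\nu)$ of NPR, since the smaller root is $\lambda\beta_j$. Let $A_j$ and $B_j$ be independent, with
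\[
\Prob(A_j=n)=(1-\beta_j)\beta_j^n,\qquad
\Prob(B_j=n)=(1-\bt_j)\bt_j^n\qquad(n\ge0),
\]
where $0^0=1$. Let $p_j$ be the law of $(j-A_j)^++B_j$, and let $f_j$ be its generating function.

\begin{proposition}\label{prop:main}
A probability distribution $\pi$ solves the balance equations if and only if
\begin{equation}\label{eq:main}
\pi_{i,j}=\sigma_jp_j(i)\quad(i,j\ge0)
\qquad\text{and}\qquad
\sigma_i=\sum_j\sigma_jp_j(i)\quad(i\ge0).
\end{equation}
Moreover, for all $i,j\ge0$ and $|z|\le1$,
\begin{equation}\label{eq:explicit}
p_j(i)=\frac{\nu}{\lambda}\sum_{k=0}^i c_{k,j}\,\bt_j^{\,i-k+1},
\qquad
f_j(z)=\frac{\nu\bt_j\sum_k c_{k,j}z^k}{\lambda(1-\bt_jz)},
\end{equation}
where $c_{0,j}=\beta_j^j/(1-\beta_j)$, $c_{k,j}=\beta_j^{j-k}$ for $1\le k\le j$, and $c_{k,j}=0$ for $k>j$.
\end{proposition}

\begin{proof}
Multiplying out, with $UD=I$ and \eqref{eq:root}, shows that
\[
L_j=\alpha_j(I-\bt_jU)(I-\beta_jD).
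\]
Each factor is inverted by a geometric series, so by \eqref{eq:root}
\begin{equation}\label{eq:inverse}
\nu L_j^{-1}
=\sum_{m\ge0}(1-\beta_j)\beta_j^mD^m\;\sum_{n\ge0}(1-\bt_j)\bt_j^nU^n
=\E\bigl[D^{A_j}U^{B_j}\bigr].
\end{equation}
As $\delta_jD^mU^n=\delta_{(j-m)^++n}$, the balance equations are equivalent to $\pi_{i,j}=\gamma_jp_j(i)$. Summing over $i$ gives $\sigma=\gamma$, and summing over $j$ then gives \eqref{eq:main}. Conversely, \eqref{eq:main} implies $\gamma=\sigma$, and hence $\pi_{i,j}=\gamma_jp_j(i)$.

Finally, \eqref{eq:explicit} is the convolution of $\Prob((j-A_j)^+=k)=(1-\beta_j)c_{k,j}$ with the law of $B_j$, because $(1-\beta_j)(1-\bt_j)=\nu\bt_j/\lambda$.
\end{proof}

Speed zero is included: $\alpha_0=\lambda+\nu$ and $\beta_0=0$, so that $f_0(z)=\nu/(\nu+\lambda(1-z))$. The proposition also settles the existence of the steady state.

\begin{corollary}\label{cor:erg}
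The process is ergodic for all $\lambda,\mu,\nu>0$.
\end{corollary}

\begin{proof}
The stochastic matrix with rows $p_j$ has positive entries. Its mean increment from state $j$ is finite, and for $j\ge1$ it equals
\[
\E B_j-\E\min(j,A_j)\le\frac{\bt_j}{1-\bt_j}-\beta_j.
\]
As $j\to\infty$ we have $\alpha_j\to\infty$, so $\bt_j\to0$ and, by \eqref{eq:root}, $\beta_j\to1$. The bound thus tends to $-1$. By the criterion of \citet{Foster}, an irreducible chain on $\{0,1,\dots\}$ is positive recurrent if its mean increments are finite and, outside a finite set, below a negative constant. Hence \eqref{eq:main}, and with it \eqref{eq:bal}, has a probability solution.

An irreducible, non-explosive process whose balance equations have a probability solution is positive recurrent \citep[Theorem 3.5.3]{Norris}. Ours is irreducible. It does not explode, since arrivals and controls occur at constant rates and each customer departs at most once.
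\end{proof}

From now on $\pi$ is the stationary distribution, $(Q,S)$ has law $\pi$, and $P(x,y)=\E[x^Qy^S]$. We have shown that $Q$ and $S$ have the same law, and that $p_j$ is the law of $Q$ given $S=j$. In the limits below, $\lambda$ and $\mu$ are fixed. Total variation distance means half the $\ell^1$ distance.

\subsection{Asymptotics for $\nu\to\infty$}
\label{ssec:fast}

Under frequent control the speed stays close to the queue length, so $\gamma$ almost satisfies the recursion of a Poisson law.

\begin{proposition}\label{prop:fast}
Let $N$ be Poisson with mean $\rho$. The total variation distance between the laws of $(Q,S)$ and $(N,N)$ is at most $2\lambda(1+e^\rho)/\nu$. In particular, $P(x,y)\to e^{\rho(xy-1)}$ as $\nu\to\infty$, uniformly for $|x|,|y|\le1$.
\end{proposition}

\begin{proof}
By \eqref{eq:root}, $\E B_j=\lambda(1-\beta_j)/\nu\le\lambda/\nu$, so Proposition~\ref{prop:main} gives $\E(Q-S)^+\le\lambda/\nu$. Since the marginals agree, $\Prob(Q\le k<S)=\Prob(S\le k<Q)$ for every $k$. Summing over $k$ gives $\E(S-Q)^+=\E(Q-S)^+$, and therefore
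\begin{equation}\label{eq:close}
\E|Q-S|\le2\lambda/\nu.
\end{equation}
For $i\ge1$, adding the entries $0,\dots,i-1$ of \eqref{eq:bal} yields
\[
\lambda\pi_{i-1,j}+\nu\Prob(Q<i,\,S=j)=j\mu\pi_{i,j}+\nu\gamma_j\mathbf 1_{\{j<i\}}.
\]
On summing over $j$ the terms with $\nu$ cancel, leaving the level-crossing identity
\begin{equation}\label{eq:cut}
\rho\gamma_{i-1}=\sum_jj\pi_{i,j}.
\end{equation}
Hence the errors $e_i=i\gamma_i-\rho\gamma_{i-1}=\sum_j(i-j)\pi_{i,j}$ satisfy $\sum_{i\ge1}|e_i|\le2\lambda/\nu$. Iterating $\gamma_i=(\rho\gamma_{i-1}+e_i)/i$ and using $k(k+1)\cdots i\ge(i-k)!$, we get
\[
\Delta:=\sum_{i\ge0}\Bigl|\gamma_i-\gamma_0\frac{\rho^i}{i!}\Bigr|
\le\sum_{k\ge1}|e_k|\sum_{i\ge k}\frac{\rho^{i-k}}{k(k+1)\cdots i}
\le\frac{2\lambda e^\rho}{\nu}.
\]
As $\gamma$ has mass one, also $|1-\gamma_0e^\rho|\le\Delta$. So the laws of $Q$ and $N$ are within $\Delta$ in total variation. It remains to add $\Prob(Q\ne S)$, which is at most $2\lambda/\nu$ by \eqref{eq:close}.
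\end{proof}

\subsection{Asymptotics for $\nu\to0$}
\label{ssec:slow}

NPR predicted that under rare control the system alternates between a growing queue with a stopped server and an empty queue with a very fast server. The main step in confirming this is to show that moderate positive speeds have vanishing probability.

\begin{proposition}\label{prop:slow}
As $\nu\to0$, the total variation distance between $\pi$ and the equal mixture of the laws of $(B_0,0)$ and $(0,B_0)$ tends to zero. In particular, for $x,y\in(0,1]$,
\[
\lim_{\nu\to0}P(x^\nu,y^\nu)
=\frac12\,\frac1{1-\lambda\log x}+\frac12\,\frac1{1-\lambda\log y}.
\]
\end{proposition}

\begin{proof}
If $j\le\rho$, then $\beta_j\le\bt_j$, and \eqref{eq:root} gives $(1-\bt_j)^2\le\nu/\lambda$. No atom of $B_j$ exceeds $1-\bt_j$, so
\begin{equation}\label{eq:small}
p_j(i)\le\sqrt{\nu/\lambda}\qquad(j\le\rho,\ i\ge0).
\end{equation}
For $j\ge1$, Bernoulli's inequality $\beta_j^j\ge1-j(1-\beta_j)$ and \eqref{eq:root} give
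\begin{equation}\label{eq:large}
1-p_j(0)=1-\beta_j^j(1-\bt_j)\le\frac{\lambda+j\nu}{\alpha_j}\le\frac\rho j+\frac\nu\mu.
\end{equation}

Put $K=\nu^{-1/4}$, with $\nu$ so small that $K>\rho$, and let
\[
m=\Prob(1\le Q\le K)=\Prob(1\le S\le K).
\]
Split the event $\{1\le Q\le K\}$ according to whether $S\le\rho$, $\rho<S\le K$ or $S>K$. Applying \eqref{eq:small} to the first part and \eqref{eq:large} to the other two, we find
\[
m\le K\sqrt{\nu/\lambda}+\frac{\rho}{\lfloor\rho\rfloor+1}\,m+\frac\rho K+\frac\nu\mu.
\]
The coefficient of $m$ on the right is a constant below one, so $m\to0$. By \eqref{eq:large} again,
\[
\varepsilon:=\Prob(Q>0,\,S>0)\le m+\rho/K+\nu/\mu\to0.
\]

It remains to describe the mass on the axes. By \eqref{eq:small}, $\pi_{0,0}\to0$, and so
\[
2\sigma_0=\Prob(Q=0)+\Prob(S=0)=1-\varepsilon+\pi_{0,0}\to1.
\]
On one axis we have $\pi_{i,0}=\sigma_0\Prob(B_0=i)$. For the other, $\sigma_i=\gamma_i$ gives
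\[
\sum_{i\ge1}|\pi_{0,i}-\pi_{i,0}|
=\sum_{i\ge1}\bigl|\Prob(Q=i,\,S>0)-\Prob(Q>0,\,S=i)\bigr|\le2\varepsilon.
\]
This proves the first assertion. It follows that $P(x,y)-\frac12f_0(x)-\frac12f_0(y)\to0$ uniformly on $[0,1]^2$. The second assertion now follows from
\[
f_0(x^\nu)=\frac1{1+\lambda(1-x^\nu)/\nu}\to\frac1{1-\lambda\log x}.\qedhere
\]
\end{proof}

\section{Poisson controller with bounded speed}
\label{sec:fin}

Now let a control set the speed to $s(i)=\min(i,\sm)$, where $\sm$ is an integer with $\sm>\rho$. We keep the notation for the stationary quantities. The right side of \eqref{eq:bal} becomes $\nu\sum_{k:\,s(k)=j}\gamma_k\delta_k$, while $L_j$ is unchanged. By \eqref{eq:inverse}, the balance equations therefore say that we may write
\begin{equation}\label{eq:fin}
S=s(X),\qquad Q=(X-A_S)^++B_S,
\end{equation}
where $X$ has the same law as $Q$ and is independent of all $A_j$ and $B_j$. Ergodicity follows as in Corollary~\ref{cor:erg}, since the mean increment from $X=k$ tends to $\E B_{\sm}-\E A_{\sm}<0$ as $k\to\infty$. Identity \eqref{eq:cut} holds with the same derivation.

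The next result recovers the matrix-geometric recursion of NPR, with the matrix of their Proposition 5, and the limit in their Proposition 7.

\begin{proposition}\label{prop:fin}
Assume $\rho<\sm<\infty$.
\begin{enumerate}
\item[(i)] The vectors $\pi_n=(\pi_{n,0},\dots,\pi_{n,\sm})$ satisfy $\pi_{n+1}=\pi_nR$ for $n\ge\sm-1$, where the nonzero entries of $R$ are
\[
R_{j,j}=\bt_j,\quad R_{j,\sm}=\frac{\rho(1-\beta_j)}{\sm}\quad(j<\sm),
\qquad R_{\sm,\sm}=\frac{\rho}{\sm}.
\]
\item[(ii)] Let $w_i=\rho^i/(s(1)\cdots s(i))$, with $w_0=1$, and $Z=\sum_iw_i$. Let $N$ have the stationary $M/M/\sm$ law $(w_i/Z)_{i\ge0}$. The total variation distance between the laws of $(Q,S)$ and $(N,s(N))$ is at most $2\lambda(1+Z)/\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $j<\sm$ we still have $\pi_{\cdot,j}=\gamma_jp_j$, so \eqref{eq:explicit} gives $\pi_{n+1,j}=\bt_j\pi_{n,j}$ for $n\ge j$. Substituting this in \eqref{eq:cut} and using $j\bt_j=\rho\beta_j$ yields
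\[
\sm\,\pi_{n+1,\sm}=\rho\,\pi_{n,\sm}+\sum_{j<\sm}\rho(1-\beta_j)\pi_{n,j}.
\]

(ii) The argument for \eqref{eq:close}, applied to \eqref{eq:fin}, gives
\[
\E|s(Q)-S|\le\E|Q-X|\le2\lambda/\nu.
\]
By \eqref{eq:cut}, the errors $e_i=s(i)\gamma_i-\rho\gamma_{i-1}$ satisfy $\sum_{i\ge1}|e_i|\le2\lambda/\nu$. Since $\rho^{i-k}/(s(k)\cdots s(i))\le w_{i-k}$ for $1\le k\le i$, iteration gives $\sum_i|\gamma_i-\gamma_0w_i|\le2\lambda Z/\nu$. As in Proposition~\ref{prop:fast}, this bounds the total variation distance between the laws of $Q$ and $N$. Adding $\Prob(S\ne s(Q))\le2\lambda/\nu$ completes the proof.
\end{proof}

\section{Discussion}

The boundary at the empty queue needs no attention because of the order of the two factors of $L_j$. We have $UD=I$, whereas $DU$ differs from $I$ in the row of the empty queue. In the right order, the reflection is carried by $D$ and appears in the answer as the positive part in $(j-A_j)^+$. The factorization does not involve the control rule, which is why it applies unchanged in Section~\ref{sec:fin}.

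Like NPR, we do not solve the linear equations in \eqref{eq:main} in closed form for fixed $\nu$. We have also not revisited their analysis of $\nu\to0$ for bounded speed, or their two models with a passive observer.

\end{document}
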